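# Sample sizes for which generalized ψ-estimators exist, and likelihood equations of stable laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets can occur as the set of sample sizes for which a generalized $\psi$-estimator exists for every sample. For measurable location scores, we prove that the remaining sample sizes form an additive semigroup, and that every semigroup occurs. For real analytic scores, the nonempty ones that occur are exactly those with finite complement. We then consider the likelihood equation for the location of a stable law. It has a unique solution for all samples of all sizes if and only if the law is normal, or totally skewed with index $\alpha\le1$. This includes the heavy-tailed Landau distribution. For totally skewed laws with $\alpha$ slightly larger than $1$, uniqueness holds exactly up to a finite sample size. We determine this size up to a constant factor, and it is exponential in $1/(\alpha-1)$.

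## 1 Introduction

Many estimators, including the M-estimators of Huber [5], are computed by solving an equation

$$\psi_{\boldsymbol x}(t):=\sum_{i=1}^n\psi(x_i,t)=0,\qquad t\in\Theta .$$

Here $X$ is a nonempty set, $\Theta$ is an open interval, $\psi:X\times\Theta\to\mathbb R$, and $\boldsymbol x=(x_1,\dots,x_n)\in X^n$ is the sample. Barczy and Páles [1] replaced the root by a point of sign change, and called it a generalized $\psi$-estimator. If it exists for every sample of size $n$, then $\psi$ is said to have the property $[T_n]$. We are mainly interested in the location case $\psi(x,t)=f(x-t)$. For $f=-p'/p$, where $p$ is a positive smooth density, $[T_n]$ says that each likelihood function based on $n$ observations has exactly one critical point.

Throughout, $\mathbb N$ denotes the set of positive integers, and monotonicity is meant in the weak sense. A *semigroup* is a possibly empty subset of $\mathbb N$ that is closed under addition.

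The property $[T_n]$ is not monotone in $n$. It passes from $n$ to the divisors of $n$ [1, Proposition 2.16]. For the median and for Huber's function it holds exactly for odd $n$, and for the $1/k$-quantile exactly when $k\nmid n$ [1, Section 4]. This leads to two problems.

*Problem 1.* Describe all sets of the form $\{n:\psi\text{ has the property }[T_n]\}$. In particular, is divisibility the only constraint in the location case?

*Problem 2.* Determine this set for the location likelihood equations of stable laws.

The usual sufficient condition for $[T_n]$ is the strict log-concavity of $p$. It fails for every non-normal stable law, so Problem 2 is a natural test for the answer to Problem 1.

Concerning Problem 1, the closest results are those of [1] quoted above. Theorem 2.12 of [1] also shows that certain ratios are monotone if $[T_n]$ holds for infinitely many $n$. A related ratio condition appears in Quah and Strulovici [10]. Barczy and Páles [2, Theorem 2.1] turned this monotonicity into a monotone representation of $\psi$; see also Páles [9] on homogeneous quasideviation means. Vanishing sums of score values govern the sample sizes in the characterization theorems of Duerinckx, Ley and Swan [4], which address a different question.

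Concerning Problem 2, multiple roots are classical for the Cauchy law, see Barnett [3] and Reeds [11]. The shape of a single stable density is well understood, see Kwaśnicki [7]. Our use of Kanter's factorization [6], and of convexity properties of Kanter's function, follows Simon [13, 14]. Simon [12] proved that the logarithm of a positive stable variable has a log-concave density if and only if $\alpha\le1/2$. We are not aware of an earlier determination of the stable laws whose location likelihood is always unimodal.

Section 2 answers Problem 1, and Section 3 treats Problem 2. Sections 4 and 5 contain the respective proofs. The main novelties are the two semigroup characterizations (Theorems 2.3 and 2.7), the classification of stable laws (Theorem 3.1), and the exponential threshold (Theorem 3.2).

One case of Problem 2 is settled only in part. For totally skewed laws with $\alpha\in(1,2)$ not close to $1$, we prove that the set in question is finite, but we do not decide whether it has the form $\{1,\dots,N\}$.

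## 2 Notions and results on the sample sizes for which generalized ψ-estimators exist

**2.1 Definition.** Following [1], we call $\vartheta\in\Theta$ a *point of sign change* for $F:\Theta\to\mathbb R$ if $F(t)>0$ for $t<\vartheta$ and $F(t)<0$ for $t>\vartheta$. The function $\psi$ has the property $[T_n]$ if $\psi_{\boldsymbol x}$ has a point of sign change for each $\boldsymbol x\in X^n$. We put

$$\mathcal S(\psi):=\{n\in\mathbb N:\psi\text{ has the property }[T_n]\}.$$

If $X=\Theta=\mathbb R$ and $\psi(x,t)=f(x-t)$, then we denote this set by $\mathcal S(f)$, and we put $\mathcal B(f):=\mathbb N\setminus\mathcal S(f)$.

Constant samples show that $\mathcal S(\psi)$ is empty unless it contains $1$. We leave this trivial case aside. For a general $\psi$, divisibility is the only constraint.

**2.2 Proposition.** *Let $S\subseteq\mathbb N$ be a nonempty set containing all divisors of its elements. Then $S=\mathcal S(\psi)$ for some $\psi:\{0,1\}\times\mathbb R\to\mathbb R$ that is continuous and decreasing in its second variable.*

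Our first main result shows that the constraint is additive in the location case.

**2.3 Theorem.** *For $B\subseteq\mathbb N\setminus\{1\}$, the following assertions are equivalent:*

1. *$B=\mathcal B(f)$ for some Lebesgue measurable $f:\mathbb R\to\mathbb R$.*
2. *$B=\mathcal B(f)$ for some continuous increasing $f:\mathbb R\to\mathbb R$.*
3. *$B$ is a semigroup.*

**2.4 Corollary.** *Let $f$ be Lebesgue measurable with $1\in\mathcal S(f)\ne\mathbb N$.*

1. *There exists $d\in\mathbb N$ such that, for all large $n$, the property $[T_n]$ holds if and only if $d\nmid n$.*
2. *If $f$ is odd, then $\mathcal S(f)$ is either the set of all odd numbers or $\{1,3,\dots,2k-1\}$ for some $k\in\mathbb N$. Each of these sets occurs.*

The next example shows that measurability cannot be dropped from Theorem 2.3.

**2.5 Example.** Let $a:\mathbb R\to\mathbb R$ be additive and discontinuous. Let $\ell$ be the increasing step function with values $-\sqrt2,-1,1,2\sqrt2$ on $(-\infty,-1)$, $[-1,0)$, $[0,1)$, $[1,\infty)$, respectively. Choose $\eta>0$ such that each nonzero sum of five values of $\ell$ has modulus larger than $5\eta$. Put

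$$f(z):=\ell(z)+\eta\tanh(z+a(z))\mathbf 1_{[0,1)}(z)+\eta\tanh(z-a(z))\mathbf 1_{[1,\infty)}(z).$$

For the samples $(0,-1)$ and $(1,-2,-2)$, the function $\psi_{\boldsymbol x}$ takes both signs on every subinterval of $(-1,0)$. Hence $2,3\in\mathcal B(f)$.

Now let $\boldsymbol x\in\mathbb R^5$. The function $\sum_i\ell(x_i-t)$ is decreasing in $t$, and it determines the sign of $\psi_{\boldsymbol x}(t)$ wherever it is nonzero. On the interval where it vanishes, its terms are constant and must be $1,-1,2\sqrt2,-\sqrt2,-\sqrt2$. Let $i$ and $j$ be the indices of the terms $1$ and $2\sqrt2$. On this interval $\psi_{\boldsymbol x}(t)$ has the sign of $x_i+x_j+a(x_i-x_j)-2t$. So a point of sign change exists, and $5\notin\mathcal B(f)$. $\square$

Next we describe the continuous functions for which $\mathcal S(f)$ is infinite. Parts 1 and 2 below are a translation invariant form of the monotone representation in [2]. Part 3 says that flat pieces of a monotone score, as in Huber's function, are the only source of periodic behaviour.

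**2.6 Proposition.** *Let $f$ be continuous with $1\in\mathcal S(f)$.*

1. *If $z\mapsto e^{cz}f(z)$ is strictly increasing for some $c\in\mathbb R$, then $\mathcal S(f)=\mathbb N$.*
2. *If $\mathcal S(f)$ is infinite, then $z\mapsto e^{cz}f(z)$ is increasing for some $c\in\mathbb R$.*
3. *If $\mathcal S(f)$ is infinite and different from $\mathbb N$, then $f$ itself is increasing.*

Analytic scores have no flat pieces. Nevertheless, they realize every finite pattern that Theorem 2.3 permits.

**2.7 Theorem.** *For $B\subseteq\mathbb N\setminus\{1\}$, the following assertions are equivalent:*

1. *$B=\mathcal B(f)$ for some real analytic $f:\mathbb R\to\mathbb R$.*
2. *$B=\mathcal B(-p'/p)$ for some probability density $p=e^{-P}$, where $P$ is a polynomial.*
3. *$B$ is empty, or $B$ is a semigroup with finite complement.*

For instance, take the semigroup generated by $3$ and $5$. We obtain a density $e^{-P}$ whose likelihood equation has a unique solution for all samples of size $n$ precisely when $n\in\{1,2,4,7\}$.

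## 3 Likelihood equations for the location of a stable law

Let $p$ be a stable density with index $\alpha\in(0,2]$ and skewness $\beta\in[-1,1]$. It is smooth. It is positive on $\mathbb R$, except when $\alpha<1$ and $|\beta|=1$, in which case it is positive exactly on an open half-line.

Let $f:=-p'/p$ on $\{p>0\}$. We denote by $\mathcal S_{\alpha,\beta}$ the set of those $n$ for which, for each $\boldsymbol x\in\mathbb R^n$, the function

$$t\mapsto\sum_{i=1}^nf(x_i-t)\tag{3.1}$$

has a point of sign change on the interval where the likelihood is positive. Thus $\mathcal S_{\alpha,\beta}=\mathcal S(f)$ if $p>0$ on $\mathbb R$. The set does not depend on location, scale or the sign of $\beta$.

**3.1 Theorem.**

1. *If $\alpha=2$, or if $\alpha\le1$ and $|\beta|=1$, then $\mathcal S_{\alpha,\beta}=\mathbb N$. A point of sign change also exists if the terms of (3.1) are given arbitrary positive weights.*
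2. *If $\alpha<2$ and $|\beta|<1$, then $\mathcal S_{\alpha,\beta}=\{1\}$.*
3. *If $1<\alpha<2$ and $|\beta|=1$, then $\mathcal S_{\alpha,\beta}$ is finite and contains $1$.*

**3.2 Example (Landau distribution).** The case $\alpha=\beta=1$ is Landau's model [8] for the energy loss of a fast particle. Its standard density $p_1$ is determined by $\int e^{-sx}p_1(x)\,dx=s^s$, $s>0$. Its right tail is of the same order as that of the Cauchy density. We will show that $f_1:=-p_1'/p_1$ nevertheless satisfies

$$f_1'+f_1>0\quad\text{on }\mathbb R.\tag{3.2}$$

Hence, when the scale is known, no configuration of observations creates a second root of the likelihood equation. $\square$

Let $m_1$ be the mode of $p_1$, and define

$$\kappa:=\sup_{x>m_1}\Big(-\frac{f_1'(x)}{f_1(x)}\Big).$$

Our last result describes the transition between parts 1 and 3 of Theorem 3.1.

**3.3 Theorem.** *We have $0<\kappa<1$. There exist $\alpha_0\in(1,2)$ and $C>1$ such that, for all $\alpha\in(1,\alpha_0)$,*

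$$\mathcal S_{\alpha,1}=\{1,2,\dots,N(\alpha)\},\qquad\text{where}\qquad C^{-1}\kappa^{-1/(\alpha-1)}\le N(\alpha)\le C\kappa^{-1/(\alpha-1)}.$$

In particular, no fixed sample size is large enough to test uniqueness for all sample sizes, even within the stable family.

## 4 Proofs for Section 2

A *flat level* of $f$ is a value that $f$ takes on a whole nondegenerate interval. For $L\subseteq\mathbb R$, let $Z(L)$ be the set of those $n\in\mathbb N$ for which $0$ is a sum of $n$ elements of $L$, repetitions being allowed.

**4.1 Lemma.** *Let $f$ be negative near $-\infty$ and positive near $+\infty$.*

(a) *We have $n\in\mathcal B(f)$ if and only if $\psi_{\boldsymbol x}(s)\le0\le\psi_{\boldsymbol x}(t)$ for some $\boldsymbol x\in\mathbb R^n$ and $s<t$.*

(b) *If $f$ is increasing and $L$ is its set of flat levels, then $\mathcal B(f)=Z(L)$.*

(c) *Let $f$ be continuously differentiable. If $n\in\mathcal B(f)$, then there exist $z_1,\dots,z_n$ such that*

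$$\sum_{i=1}^n f(z_i)=0,\qquad\sum_{i=1}^n f'(z_i)\le0.\tag{4.1}$$

*Conversely, if (4.1) holds with strict inequality, then $n\in\mathcal B(f)$.*

**Proof.** Each $\psi_{\boldsymbol x}$ is positive near $-\infty$ and negative near $+\infty$.

(a) This is essentially [1, Lemma 2.9]. A pair $s<t$ as stated excludes a point of sign change. If there is no such pair, then $\sup\{\psi_{\boldsymbol x}\ge0\}=\inf\{\psi_{\boldsymbol x}\le0\}$ is a point of sign change.

(b) By (a), we have $n\in\mathcal B(f)$ if and only if some $\psi_{\boldsymbol x}$ with $\boldsymbol x\in\mathbb R^n$ vanishes on a nondegenerate interval. Its terms are decreasing, so each of them is constant there, and $n\in Z(L)$. Conversely, given $n$ flat levels with sum $0$, choose the $x_i$ in the interiors of the corresponding intervals. Then $\psi_{\boldsymbol x}$ vanishes near $0$.

(c) If (4.1) has no solution, then $\psi_{\boldsymbol x}'<0$ at each zero of $\psi_{\boldsymbol x}$. So there is exactly one zero, and it is a point of sign change. If (4.1) holds with strict inequality, then $\psi_{\boldsymbol z}(0)=0<\psi_{\boldsymbol z}'(0)$, and (a) applies. $\square$

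For every countable set $L=\{l_1,l_2,\dots\}$ there is a continuous increasing surjection $g_L:\mathbb R\to\mathbb R$ whose set of flat levels is $L$. One may take the generalized inverse of $y\mapsto y+\sum_j2^{-j}\operatorname{sign}(y-l_j)$.

**Proof of Proposition 2.2.** Let $L:=\{1/k:k\in\mathbb N\setminus S\}$ and $\psi(x,t):=x-g_L(t)$. A sample of size $n$ containing $j$ ones gives $\psi_{\boldsymbol x}=j-ng_L$. This function has no point of sign change exactly when $j/n\in L$. Thus $[T_n]$ fails if and only if some $k\notin S$ divides $n$, that is, if and only if $n\notin S$. $\square$

To combine two samples, we need them to violate the sign condition at the same distance $t-s$. The following lemma provides this.

**4.2 Lemma.** *Let $F:\mathbb R\to\mathbb R$ be Lebesgue measurable, and suppose that $F(s)\le0\le F(t)$ for some $s<t$. Then the set*

$$H(F):=\{h>0:F(u)\le0\le F(u+h)\text{ for some }u\in\mathbb R\}$$

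*contains almost every point of some interval $(0,\eta)$.*

**Proof.** We may assume that there are $h_k\downarrow0$ outside $H(F)$, since otherwise there is nothing to prove. Then $U:=\{F\le0\}$ satisfies $U+mh_k\subseteq U$ for all $m,k\in\mathbb N$.

The numbers $mh_k$ are dense in $(0,\infty)$, and translation is continuous in $L^1_{\rm loc}$. Hence, for each $v>0$, we have $\mathbf 1_U(u)\le\mathbf 1_U(u+v)$ for almost every $u$. The moving averages of $\mathbf 1_U$ are therefore increasing. By Lebesgue's differentiation theorem, $U$ agrees up to a null set with $(\theta,\infty)$ for some $\theta\in[-\infty,\infty]$.

If $s<\theta$, then $F(s)\le0<F(s+h)$ for almost all small $h>0$. Otherwise $t>\theta$, and $F(t-h)\le0\le F(t)$ for almost all small $h>0$. $\square$

**Proof of Theorem 2.3.** The implication $2\Rightarrow1$ is trivial.

$1\Rightarrow3$. Since $1\in\mathcal S(f)$, Lemma 4.1 applies. Let $m,n\in\mathcal B(f)$. By Lemmas 4.1(a) and 4.2, there are $\boldsymbol x\in\mathbb R^m$ and $\boldsymbol y\in\mathbb R^n$ such that $H(\psi_{\boldsymbol x})$ and $H(\psi_{\boldsymbol y})$ have a common element $h$. After translating the two samples separately, we may assume that

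$$\psi_{\boldsymbol x}(0)\le0\le\psi_{\boldsymbol x}(h),\qquad\psi_{\boldsymbol y}(0)\le0\le\psi_{\boldsymbol y}(h).$$

The concatenated sample satisfies the same inequalities. Hence $m+n\in\mathcal B(f)$.

$3\Rightarrow2$. If $B$ is empty, take $f(z)=z$. Otherwise $B$ has finitely many generators $k_1,\dots,k_r\ge2$: one may take its least element in each residue class modulo $\min B$ that it meets. Choose $a_1,\dots,a_r>0$ linearly independent over $\mathbb Q$, and put

$$L:=\{-a_j,\ (k_j-1)a_j:\ j=1,\dots,r\}.\tag{4.2}$$

Consider a sum with $u_j$ terms $(k_j-1)a_j$ and $v_j$ terms $-a_j$ for each $j$. It vanishes if and only if $v_j=(k_j-1)u_j$ for all $j$, and its length is then $\sum_jk_ju_j$. Thus $Z(L)=B$, and $\mathcal B(g_L)=B$ by Lemma 4.1(b). $\square$

**Proof of Corollary 2.4.** A nonempty semigroup contains all large multiples of its greatest common divisor. This proves part 1.

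Let $f$ be odd. Then $f(z)$ has the sign of $z$. For $0<u<v$ and $\boldsymbol x=(0,u+v)$, we have $\psi_{\boldsymbol x}(u)=f(v)-f(u)=-\psi_{\boldsymbol x}(v)$. So $[T_2]$ would force $f$ to be strictly increasing, as in the proof of [1, Proposition 4.7], and then $\mathcal S(f)=\mathbb N$. Hence $2\in\mathcal B(f)$, and Theorem 2.3 gives the stated alternatives.

By Lemma 4.1(b), they are realized by odd increasing functions with the sets of flat levels $\{\pm1\}$ and $\{\pm1,\pm2k\}$, respectively. $\square$

**Proof of Proposition 2.6.** After a translation, $f(z)$ has the sign of $z$. With $f_c(z):=e^{cz}f(z)$, we have

$$e^{-ct}\sum_{i=1}^n\lambda_if(x_i-t)=\sum_{i=1}^n\lambda_ie^{-cx_i}f_c(x_i-t).\tag{4.3}$$

*Part 1.* For positive weights $\lambda_i$, the right-hand side of (4.3) is strictly decreasing in $t$ and takes both signs.

*Part 2.* By [1, Theorem 2.12(iv)], if $[T_n]$ holds for infinitely many $n$, then $t\mapsto-f(x-t)/f(y-t)$ is increasing on $(x,y)$ whenever $x<y$. Let $h>0$, $v<-h$ and $u>0$. Take $x=v+h$ and $y=u+h$, and compare $t=0$ with $t=h$. Writing $g:=\log|f|$, we obtain

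$$\sigma(h):=\sup_{v<-h}\big(g(v+h)-g(v)\big)\le\inf_{u>0}\big(g(u+h)-g(u)\big)=:\tau(h).$$

Both sides are finite. Moreover, $\sigma(mh)\le m\sigma(h)$ and $\tau(mh)\ge m\tau(h)$ for $m\in\mathbb N$. Any two positive rationals $h,k$ are integer multiples of a common number, so $\sigma(h)/h\le\tau(k)/k$.

Hence there exists $c$ such that $\sigma(h)\le-ch\le\tau(h)$ for all rational $h>0$. By continuity, $g(z)+cz$ is decreasing on $(-\infty,0)$ and increasing on $(0,\infty)$. Thus $f_c$ is increasing.

*Part 3.* Take $c$ from part 2. Since $\mathcal B(f)\neq\emptyset$, some sum (4.3) vanishes on a nondegenerate interval, and its terms are constant there. Hence there are open intervals $I,J$ and numbers $a,b>0$ such that $f_c=-a$ on $I$ and $f_c=b$ on $J$.

Suppose that $c\ne0$. Then the numbers $(a/b)e^{c(u-v)}$ with $v\in I$ and $u\in J$ fill an open interval. For every large $n$, one of them equals $(n-j)/j$ for some $1\le j<n$. For the sample consisting of $j$ copies of $v$ and $n-j$ copies of $u$, the function $\psi_{\boldsymbol x}$ vanishes near $0$. So $\mathcal S(f)$ is finite, a contradiction. Therefore $c=0$. $\square$

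**Proof of Theorem 2.7.** The implication $2\Rightarrow1$ is trivial. The implication $1\Rightarrow3$ follows from Theorem 2.3 and Proposition 2.6, because a nonconstant increasing analytic function is strictly increasing.

$3\Rightarrow2$. For $B=\emptyset$, take a normal density. Otherwise write the set (4.2) as $L=\{l_1<\dots<l_M\}$, and put $\Pi(z):=\prod_{j=1}^M(z-j)$. As $Q$ runs through the polynomials that are positive on $\mathbb R$, the vectors

$$\Big(\int_j^{j+1}\Pi^2Q\Big)_{j=1}^{M-1}$$

form a convex cone. Its closure contains the coordinate vectors. Indeed, take $Q=Q_0^2+\eta$, where $\eta>0$ is small and $Q_0$ approximates on $[1,M]$ a continuous function supported in $[j,j+1]$. A convex set has the same interior as its closure, so the cone contains every vector with positive coordinates.

Choose $Q$ corresponding to the vector $(l_{j+1}-l_j)_{j=1}^{M-1}$, and define

$$f_\varepsilon(z):=l_1+\int_1^z\Pi^2Q-\varepsilon\,\Pi(z)\Pi'(z),\qquad0\le\varepsilon\le1.$$

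This polynomial has odd degree and positive leading coefficient, so it equals $-p'/p$ for a density $p=e^{-P}$. For $\varepsilon>0$, we have $f_\varepsilon(j)=l_j$ and $f_\varepsilon'(j)=-\varepsilon\Pi'(j)^2<0$. Lemma 4.1(c) gives $B=Z(L)\subseteq\mathcal B(f_\varepsilon)$.

Comparing degrees, we find $K$, independent of $\varepsilon$, such that $f_\varepsilon'\ge1$ outside $[-K,K]$ and $f_\varepsilon'\ge-K_1\varepsilon$ on $\mathbb R$ for a further constant $K_1$. Suppose that a fixed $n$ belongs to $\mathcal B(f_\varepsilon)$ for arbitrarily small $\varepsilon>0$. Once $nK_1\varepsilon<1$, the corresponding solutions of (4.1) lie in $[-K,K]^n$. A limit point of these solutions solves (4.1) for $f_0$. Since $f_0'=\Pi^2Q$, all its coordinates lie in $\{1,\dots,M\}$. Hence $n\in Z(L)=B$.

As $\mathbb N\setminus B$ is finite, we conclude that $\mathcal B(f_\varepsilon)=B$ for all small $\varepsilon>0$. $\square$

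## 5 Proofs for Section 3

We first recall the facts on stable laws that we use; see Zolotarev [15, Chapter 2]. A stable density is real analytic outside at most one point. If $\alpha<2$ and $\beta>-1$, then $x^{1+\alpha}p(x)$ has a finite positive limit at $+\infty$. The same holds for $|x|^{1+\alpha}p(x)$ at $-\infty$ if $\beta<1$.

By [7, Corollary 1.3], the function $p''$ changes sign exactly twice. Consequently, if $p>0$ on $\mathbb R$, then $p'$ has only one zero. Indeed, two zeros would cut $\mathbb R$ into three intervals, on each of which $p''$ takes both signs. Thus $1\in\mathcal S_{\alpha,\beta}$ for these laws.

Put $h(u):=\log(u/\sin u)$ for $0<u<\pi$. For $0<\nu<1$, define

$$A_\nu(u):=\frac{h(u)-\nu h(\nu u)-(1-\nu)h((1-\nu)u)}{1-\nu},$$

and let $A_1(u):=h(u)+uh'(u)$, which is the limit as $\nu\uparrow1$. Set

$$G_\nu(w):=\frac1\pi\int_0^\pi\exp\big(-we^{A_\nu(u)}\big)\,du,\qquad w>0.$$

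If $\mathbb Ee^{-sZ_\nu}=e^{-s^\nu}$ with $0<\nu<1$, then Kanter's formula [6, Corollary 4.1] states that

$$\mathbb P(Z_\nu\le x)=G_\nu\big((1-\nu)(\nu/x)^{\nu/(1-\nu)}\big),\qquad x>0.$$

If $\mathbb Ee^{-sZ}=e^{s^\alpha}$ with $1<\alpha<2$, and $\nu=1/\alpha$, then Zolotarev's duality states that $\mathbb P(Z\le-y)=\nu\,\mathbb P(Z_\nu^{-\nu}\ge y)$ for $y>0$.

For $1<\alpha<2$, we write $\varepsilon:=\alpha-1$ and use the density $p_\alpha$ of $\varepsilon^{-1/\alpha}Z+1/\varepsilon$. Its Laplace transform is $e^{K_\alpha}$, where

$$K_\alpha(s):=\frac{s^\alpha-s}{\varepsilon}.$$

We put $K_1(s):=s\log s$, which corresponds to the Landau density $p_1$.

The distribution functions for $\beta=1$ are then as follows. The first row holds after a change of scale. The second row is the limit of the third as $\alpha\downarrow1$.

| Index | Distribution function | Substitution | Range |
|---|---|---|---|
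| $\alpha<1$ | $G_\alpha(w)$ | $w=x^{-r}$, $\ r=\alpha/(1-\alpha)$ | $x>0$ |
| $\alpha=1$ | $G_1(w)$ | $w=e^{-x-1}$ | $x\in\mathbb R$ |
| $1<\alpha<2$ | $\nu G_\nu(w)$, $\ \nu=1/\alpha$ | $w=y^r$, $\ y=\nu(1-\varepsilon x)$, $\ r=\alpha/\varepsilon$ | $x<1/\varepsilon$ |

All three cases rest on one variance bound. Let $\mathrm D:=w\,\frac d{dw}$, and define

$$q:=-\mathrm DG_\nu,\qquad\mu:=1-\mathrm D\log q,\qquad V:=\mu-\mathrm D\mu.$$

**5.1 Lemma.** *For all $\nu\in(0,1]$ and $w>0$,*

$$w<\mu<w+1,\qquad0<V<1,\qquad|\mathrm DV|<6.$$

**Proof.** By the product formula for the sine, $h(u)=\sum_{k\ge1}c_ku^{2k}$ with all $c_k>0$. The coefficient of $u^{2k}$ in $A_\nu$ is

$$c_k\,\frac{1-\nu^{2k+1}-(1-\nu)^{2k+1}}{1-\nu}>0$$

for $\nu<1$, and it is $(2k+1)c_k$ for $\nu=1$. Hence $A_\nu$ is a strictly convex increasing bijection of $(0,\pi)$ onto $(0,\infty)$.

Put $W:=we^{A_\nu(u)}$, so that $q=\pi^{-1}\int_0^\pi We^{-W}du$. Regard $W$ as a random variable on $(0,\pi)$, equipped with the probability density proportional to $We^{-W}$. Since $\mathrm DW=W$, differentiation under the integral sign gives

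$$\mathrm D\log q=1-\mathbb EW,\qquad\mathrm D\,\mathbb EW^k=k\,\mathbb EW^k-\operatorname{Cov}(W^k,W).$$

Therefore

$$\mu=\mathbb EW,\qquad V=\operatorname{Var}W,\qquad\mathrm DV=2V-\mathbb E(W-\mu)^3.$$

We have $W\,du=dW/A_\nu'(u)$. So $T:=W-w$ has a density $e^{-\tau}b(\tau)$ on $(0,\infty)$, where $b$ is strictly decreasing. This implies

$$\mathbb P(T>\tau)<e^{-\tau}b(\tau),\qquad\tau>0.$$

Multiplying by $k\tau^{k-1}$ and integrating, we get $\mathbb ET^k<k\,\mathbb ET^{k-1}$ for $k=1,2,3$. Thus $0<\mathbb ET<1$, and

$$0<V<2\,\mathbb ET-(\mathbb ET)^2<1.$$

Finally, $-1<\mathbb E(T-\mathbb ET)^3\le\mathbb ET^3<6$, which gives the bound on $\mathrm DV$. $\square$

**Proof of Theorem 3.1.** By reflection, we may assume that $\beta\ge0$.

*Part 1.* The normal case is trivial.

Let $\alpha=1$. Then $d/dx=-\mathrm D$ and $p_1=q$. Hence $f_1=1-\mu$ and $f_1'=\mu-V$, so that

$$f_1'+f_1=1-V>0.$$

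This proves (3.2). Thus $e^xf_1(x)$ is strictly increasing. It takes both signs, because $p_1$ is not monotone. The assertion now follows from (4.3).

Let $\alpha<1$. Then $x\,d/dx=-r\mathrm D$ and $p=rq/x$. Hence $xf=1+r(1-\mu)$ and $x(xf)'=r^2(\mu-V)$. Combining these identities, we obtain

$$x^2f'+(1+r)xf=r^2(1-V)+r>0.\tag{5.1}$$

So $x^{1+r}f(x)$ is strictly increasing. Since $\mu>x^{-r}$, we have $f(0+)=-\infty$. Since $p$ is integrable, $f$ is positive somewhere. Thus $f(x)$ has the sign of $x-m$ for some $m>0$.

It follows that $f(x)/m\ge f(x)/x$ for all $x>0$. With $c:=(1+r)/m$, inequality (5.1) therefore gives $f'+cf>0$. The function (4.3) is then strictly decreasing on $(-\infty,\min_ix_i)$. It is positive near the left end of this interval and negative near the right end, as required.

*Part 2.* We may assume that the mode is $0$, so that $f(z)$ has the sign of $z$. By the tail asymptotics,

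$$\int_0^y\big(f(z)+|f(-z)|\big)\,dz=\log\frac{p(0)^2}{p(y)p(-y)}=O(\log y),\qquad y\to\infty.$$

Hence $f(z)$ and $f(-z)$ both tend to $0$ along some sequence $z\to\infty$. Let $n\ge2$ and $\boldsymbol x=(0,\dots,0,z+1)$. For a large member $z$ of this sequence,

$$\psi_{\boldsymbol x}(1)=(n-1)f(-1)+f(z)<0<(n-1)f(-z)+f(1)=\psi_{\boldsymbol x}(z).$$

So $n\notin\mathcal S_{\alpha,\beta}$.

*Part 3.* Let $f_\alpha:=-p_\alpha'/p_\alpha$, let $m_\alpha$ be the mode, and put $R_\alpha:=-f_\alpha'/f_\alpha$ on $\mathbb R\setminus\{m_\alpha\}$. In the third row of the table, we have $1/r=1-\nu=\nu\varepsilon$, $\ d/dx=-y^{-1}\mathrm D$ and $p_\alpha=\nu q/y$. Two differentiations give

$$f_\alpha=-\frac{\mu-\nu}{y},\qquad R_\alpha=\frac1y\Big(\nu+\frac{\nu-V}{\mu-\nu}\Big).$$

By Lemma 5.1, for $w\ge2$ we have $f_\alpha<0$ and

$$\begin{aligned}|f_\alpha|&=w^\nu\big(1+O(1/w)\big),\\ R_\alpha&=w^{-1/r}\big(\nu+O(1/w)\big),\\ \mathrm DR_\alpha&=w^{-1/r}\big(-\nu/r+O(1/w)\big),\end{aligned}\tag{5.2}$$

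with absolute implied constants. In particular, $R_\alpha(x)\to0$ as $x\to-\infty$.

Suppose that $\mathcal S_{\alpha,1}$ is infinite. By Proposition 2.6, we have $f_\alpha'+cf_\alpha\ge0$ for some $c$. On $(-\infty,m_\alpha)$ this means $c\le R_\alpha$, so $c\le0$. Then $f_\alpha$ is positive and increasing on $(m_\alpha,\infty)$, and $p_\alpha$ decays exponentially at $+\infty$. This contradicts the tail asymptotics. $\square$

For Theorem 3.3, we need estimates that are uniform in $\alpha$. We use the notation $R_\alpha$ for $\alpha=1$ as well.

**5.2 Lemma.** *Uniformly in $\alpha\in[1,3/2]$, the following hold:*

(a) *$\sup_x|p_\alpha^{(j)}(x)-p_1^{(j)}(x)|=O(\varepsilon)$ for $j=0,1,2$.*

(b) *$f_\alpha(x)=O(1/x)$ and $R_\alpha(x)=O(1/x)$ as $x\to+\infty$.*

**Proof.** Let $s=\rho e^{\pm i\theta}$ with $\pi/2\le\theta\le2\pi/3$. Then

$$\operatorname{Re}K_\alpha(s)=\rho\cos\theta\,\frac{\rho^\varepsilon-1}{\varepsilon}-\rho^\alpha\,\frac{\cos\theta-\cos\alpha\theta}{\varepsilon}\le1-\frac{\rho^\alpha}2.\tag{5.3}$$

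For the first term, we used $\rho(\rho^\varepsilon-1)/\varepsilon\ge\rho\log\rho\ge-1$. For the second, the concavity of the sine on $[0,\pi]$ gives $\cos\theta-\cos\alpha\theta\ge\frac12\varepsilon\theta\sin\theta\ge\varepsilon/2$. The bound extends to $\alpha=1$ by continuity.

From $K_\alpha(s)=s\log s\int_0^1s^{\varepsilon v}dv$, we also get

$$|K_\alpha-K_1|=O\big(\varepsilon(1+\rho^2)\big),\qquad|K_\alpha|^2=O(\rho^{7/4}+\rho^4).$$

Part (a) follows from the first of these estimates, from (5.3), and from the inversion formula

$$p_\alpha^{(j)}(x)=\frac1{2\pi i}\int_{i\mathbb R}s^je^{sx+K_\alpha(s)}\,ds.$$

Let $x\ge1$ and $\alpha>1$. By (5.3), we may move the contour to the rays $\arg s=\pm2\pi/3$. There $|e^{sx}|=e^{-\rho x/2}$ and $e^{K_\alpha}=1+K_\alpha+O(|K_\alpha|^2)$. On this contour, Hankel's formula reads

$$\frac1{2\pi i}\int s^ae^{sx}\,ds=\frac{x^{-a-1}}{\Gamma(-a)},\qquad a\ge0,$$

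where the right-hand side vanishes for integer $a$. We obtain

$$p_\alpha^{(j)}(x)=\frac{\alpha}{\Gamma(2-\alpha)}\,\frac{d^j}{dx^j}x^{-1-\alpha}+O(x^{-j-11/4}),\qquad j=0,1,2.$$

By (a), this holds for $\alpha=1$ too. The relative errors are uniformly $O(x^{-1/4})$. Since $f_\alpha'=f_\alpha^2-p_\alpha''/p_\alpha$, it follows that $f_\alpha\sim(1+\alpha)/x$ and $f_\alpha'\sim-(1+\alpha)/x^2$, uniformly in $\alpha$. This proves (b). $\square$

**Proof of Theorem 3.3.** Throughout, $\varepsilon$ is sufficiently small, and constants do not depend on it.

*Step 1: to the right of the mode.* By Lemma 5.2(a), both $f_\alpha-f_1$ and $f_\alpha'-f_1'$ are $O(\varepsilon)$ on compact sets. By (3.2), we have $f_1'(m_1)>0$. Hence $m_\alpha\to m_1$, and $R_\alpha<0$ on $(m_\alpha,m_1+\eta]$ for some fixed $\eta>0$.

The function $f_1$ is positive on $(m_1,\infty)$ and tends to $0$, so $\kappa>0$. By Lemma 5.2(b), the supremum

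$$\kappa_\alpha:=\sup_{x>m_\alpha}R_\alpha(x)$$

is therefore attained at a point $\zeta_\alpha$ of a fixed compact subinterval of $(m_1,\infty)$. This applies to $\alpha=1$ as well, and (3.2) yields $\kappa<1$. Moreover, for some constant $M$,

$$\kappa_\alpha=\kappa+O(\varepsilon),\qquad f_\alpha\le M\text{ on }\mathbb R,\qquad u_\alpha:=f_\alpha(\zeta_\alpha)\ge1/M.\tag{5.4}$$

*Step 2: to the left of the mode.* Fix $\gamma\in(1,1/\kappa)$. Let $J_\alpha$ be the left half-line on which $w\ge\gamma^r$. On $J_\alpha$ we have $1/w=o(\varepsilon)$ uniformly. Since $w$ decreases in $x$, the estimates (5.2) show that

$$R_\alpha\text{ is strictly increasing on }J_\alpha,\qquad R_\alpha=|f_\alpha|^{-\varepsilon}\big(1+O(\varepsilon)\big)\text{ on }J_\alpha.\tag{5.5}$$

We claim that

$$f_\alpha'+\kappa_\alpha f_\alpha>0\quad\text{on }(-\infty,m_\alpha]\setminus J_\alpha.\tag{5.6}$$

As $1/\gamma>\kappa$, by (5.2) we can fix $w_1\ge2$ such that $R_\alpha>\kappa_\alpha$ whenever $w_1\le w\le\gamma^r$. This gives (5.6) in that range. The point at which $w=w_1$ tends to $-1-\log w_1$ as $\varepsilon\to0$. So the remaining points lie in a fixed compact interval, on which $f_\alpha'+f_\alpha>0$ by (3.2). At these points $f_\alpha\le0$, and $\kappa_\alpha<1$. This proves (5.6).

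*Step 3: the lower bound.* Let $n\in\mathcal B(f_\alpha)$, and let $z_1,\dots,z_n$ satisfy (4.1). Then

$$\sum_{i=1}^n(f_\alpha'+\kappa_\alpha f_\alpha)(z_i)\le0.$$

The terms with $z_i>m_\alpha$ are nonnegative, and not all of the $z_i$ exceed $m_\alpha$. So some term with $z_i\le m_\alpha$, say the first, is nonpositive. By (5.6),

$$z_1\in J_\alpha,\qquad R_\alpha(z_1)\le\kappa_\alpha.$$

Now (5.4) and (5.5) give $|f_\alpha(z_1)|\ge c_0\kappa^{-1/\varepsilon}$ with a constant $c_0>0$. On the other hand, $|f_\alpha(z_1)|\le nM$ by (4.1). Hence $n\ge(c_0/M)\kappa^{-1/\varepsilon}$.

*Step 4: from $n$ to $n+1$.* Keep the points of Step 3. Since $f_\alpha(-\infty)=-\infty$, there exists $z'<z_1$ with $f_\alpha(z')=f_\alpha(z_1)-u_\alpha$. By (5.5),

$$f_\alpha'(z')<R_\alpha(z_1)\big(|f_\alpha(z_1)|+u_\alpha\big)\le f_\alpha'(z_1)+\kappa_\alpha u_\alpha=f_\alpha'(z_1)-f_\alpha'(\zeta_\alpha).$$

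Replace $z_1$ by the two points $z'$ and $\zeta_\alpha$. The resulting $n+1$ points satisfy (4.1) with strict inequality, so $n+1\in\mathcal B(f_\alpha)$. Together with Theorem 3.1, this shows that $\mathcal S_{\alpha,1}=\{1,\dots,N(\alpha)\}$ for some $N(\alpha)\in\mathbb N$.

*Step 5: the upper bound.* Let $n\ge C\kappa^{-1/\varepsilon}$, where $C$ is a large constant. At the endpoint of $J_\alpha$, we have $|f_\alpha|\le2\gamma^{1/\varepsilon}<(n-1)u_\alpha$. Hence there is $z\in J_\alpha$ with $f_\alpha(z)=-(n-1)u_\alpha$. By (5.4) and (5.5),

$$R_\alpha(z)\le\kappa\Big(\frac C{2M}\Big)^{-\varepsilon}\big(1+O(\varepsilon)\big)<\kappa_\alpha,$$

provided that $C$ is large enough. Take $z$ together with $n-1$ copies of $\zeta_\alpha$. The values of $f_\alpha$ at these points sum to $0$, and those of $f_\alpha'$ sum to

$$(n-1)u_\alpha\big(R_\alpha(z)-\kappa_\alpha\big)<0.$$

Thus $n\in\mathcal B(f_\alpha)$ by Lemma 4.1(c). Steps 3 and 5 give the two bounds for $N(\alpha)$, after enlarging $C$ if necessary. $\square$
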